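# Learning a Hierarchical Generative Model Requires Depth at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel proposed semi-supervised learning on the leaves of an unknown broadcast tree as a task that is tractable but needs depth. The evidence so far comes from the regime below the Kesten–Stigum bound. Above that bound, linear statistics estimate every ancestor, and the model is regarded as easy.

We show that learning needs depth at every noise level. With $n$ examples of length $k$, any Boolean formula of depth $c\log n/\log k$ can be planted in nearly typical data. Each letter depends on at most one variable, and the label of a given example is the value of the formula.

It follows unconditionally that polynomial networks of any width need depth $\Omega(\log n/\log k)$. For threshold circuits and polylogarithmic $k$, depth $o(\log n/(\log\log n)^2)$ would improve the classical simulation of all of $\mathsf{NC}^1$. Above the Kesten–Stigum bound, for polylogarithmic $k\ge(\log_2 n)^2$, both bounds are within a factor $O(\log\log n)$ of the depth that suffices.

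## 1 Introduction

Mossel [Mos16] asked for a natural generative model that can be learned efficiently, but only by deep algorithms. In his model, words of length $k$ evolve down a $d$-ary tree, and each letter is copied along each edge with probability $\lambda$. The learner sees the $n$ leaves, some of them labeled, and does not see the tree. A phylogenetic algorithm labels the remaining leaves by rebuilding the tree from the bottom up.

Two questions remained.

- **Is depth itself needed?** The lower bounds of [Mos16] restrict what the algorithm sees. A local algorithm sees one unlabeled example, and a shallow algorithm sees only low-order counts of the labeled ones. Neither bound applies to a three-layer network that reads all the data.
- **Is it needed when the noise is low?** The bound for shallow algorithms assumes $d\lambda^2<1$. When $d\lambda^2>1$, above the Kesten–Stigum bound, averaging the leaves of a subtree estimates its root [KS66].

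We answer both questions positively, unconditionally for polynomial networks and under worst-case assumptions for threshold circuits. The reason is that a learner must find a subtree before it can average over it. We show that every $O(\log k)$ levels of this search can be made to evaluate one more layer of an arbitrary formula.

### 1.1 Related Work

The closest work is by Moitra, Mossel and Sandon [MMS20], on inferring the root of a *known* tree. They prove $\mathsf{NC}^1$-hardness for a particular 16-state chain with second eigenvalue zero. For the binary chain they rule out $\mathsf{AC}^0$, and they give optimal constant-depth threshold circuits well above the Kesten–Stigum bound. We borrow their idea of running the process symbolically, so that the dependence on a hidden input becomes simpler on the way down.

Degree lower bounds for root inference were proved by Koehler and Mossel [KM22] and by Huang and Mossel [HM24, HM25]. The last of these papers also measures depth through polynomial networks. These bounds hold below the Kesten–Stigum bound and are false above it. We know of no earlier depth lower bound in which the difficulty comes from the unknown tree.

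Gradient methods learn related hierarchical models [CPT+24, RDKL26], in what [GKM+26] call the easy regime. Depth separations for specially constructed functions appear in [ES16, Tel16]. Parallel reconstruction of trees from query oracles is studied in [AGMO20].

Our upper bound is Roch's averaging algorithm [Roc11], which follows [Mos04] and uses the concentration bound of Peres and Roch [PR09]. We only count its layers.

## 2 The Hierarchical Generative Model

We use the i.i.d. model and the instances of [Mos16].

### 2.1 The tree and the representations

Fix $d,q\ge2$ and $0<\lambda<1$. The tree is $d$-ary, with levels $0,\dots,h$ and $n=d^h$ leaves. Each node $v$ carries a *word* $R(v)\in[q]^k$, and the word of the root is uniform. Independently for each edge and position, the child *copies* its parent's letter with probability $\lambda$, and otherwise draws a uniform letter. We call this rule *broadcasting*.

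### 2.2 Labels

Fix $1\le h_0<h_1$ with $d^{h_1-h_0}\ge3$. The $M=d^{h_0}$ subtrees rooted at level $h_0$ are the *classes*. They receive the labels $1,\dots,M$ in random order.

In each class, choose two random nodes at level $h_1$ whose last common ancestor is the root of the class. These nodes and their descendants are *labeled*. All other nodes at levels $\ge h_1$ are *unlabeled*. These choices form the *instance*.

### 2.3 The learning problem

The input $X$ lists the words of the labeled leaves, sorted by label and then in tree order. It then lists the words of the unlabeled leaves in uniformly random order. Each letter is encoded by $q$ indicator bits.

The first unlabeled leaf is the *query*, and the task is to find its label. That label is uniform, so guessing succeeds with probability $1/M$. Let $P_a$ be the law of $X$ given that the label is $a$.

## 3 Shallow and Deep Learners

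Once the labels are known, a lookup table classifies the leaves. The depth of interest is therefore that of the learner, viewed as a function of $X$.

**Definition 3.1.** A *score* is a real function $p(X)$. It has *order* $s$ if it is a sum of terms, each an arbitrary function of the labeled words, the query, and at most $s$ further unlabeled words. Its *advantage* on labels $a,b$ is $|P_a(p>0)-P_b(p>0)|$.

Order zero corresponds to the local algorithms of [Mos16].

**Definition 3.2.** A *polynomial network* of depth $\Delta$ first applies any number of arbitrary real functions to single words. It then has $\Delta$ layers, in which each unit is a real polynomial of degree at most two in the units of earlier layers. Width and coefficients are unrestricted.

The output of such a network has order $2^\Delta$.

**Definition 3.3.** A *threshold circuit* is made of gates $\mathbf 1[\sum_i w_iy_i>\theta]$ of unbounded fan-in. It labels correctly when its $M$ outputs form the indicator vector of the label.

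Polynomial-size threshold circuits simulate polynomial-size ReLU networks of polynomial precision, with a constant factor more depth [CSV84]. In constant depth they also simulate constant-depth transformers of logarithmic precision [MS23]. Circuits need not be uniform.

A *formula* is a binary tree of arbitrary two-input Boolean gates. We count its variables as gates of depth $0$. Any other gate has depth one more than its deeper input.

## 4 Main Results

### 4.1 Parameters

Throughout, $h$ is large and $2\le k\le n$. Positive constants $c,C$ depend only on $d,q,\lambda,h_0,h_1$, and may differ between statements.

### 4.2 What deep learners achieve

**Theorem 4.1.** Let $d\lambda^2>1$ and $k\ge Ch$.

1. A threshold circuit of size $n^{O(1)}$ and depth $O(h/\log(k/h))$ labels correctly with probability at least $1-1/n$.
2. If $k\ge h^2$, then for any two labels a polynomial network of depth $O(h)$ has advantage $1-O(1/n)$.

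Efficient learning is also possible when $d\lambda>1$ and $q$ is large enough [Mos16].

### 4.3 What shallow learners cannot achieve

The remaining theorems hold for **every** $\lambda\in(0,1)$. The first is our main result.

**Theorem 4.2.** Let $a_0\ne a_1$ be labels, and let $f$ be a formula of depth $D$, where $1\le D\le ch/\log k$. There is a random map $\Pi$ from assignments $x$ to inputs with the following properties.

- (a) In every realization of $\Pi$, the labeled words and the query do not depend on $x$. Every other letter depends on at most one variable, and every word on at most $C$ variables.
- (b) For every $x$, the law of $\Pi(x)$ is within $n^{-c}$ of $P_{a_{f(x)}}$ in total variation.

**Theorem 4.3.** On any two labels, a score of order $s$ has advantage at most
$$C(s+1)\,2^{-ch/\log k}.$$
Hence a polynomial network with constant advantage has depth at least $ch/\log k-O(1)$.

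For $d\lambda^2>1$ and $h^2\le k\le h^{O(1)}$, the least depth of a successful polynomial network thus lies between $c\log n/\log\log n$ and $C\log n$.

**Theorem 4.4.** Suppose that a threshold circuit of size $n^{O(1)}$ and depth $\Delta$ labels correctly with probability at least $1/M+n^{-c}$. Then every formula of depth $h$ is computed exactly by a threshold circuit of size $2^{O(h)}$ and depth $O(\Delta\log k)$.

The best such simulation that we know of has depth $O(h/\log h)$, and goes back to [CSV84]. For $k\le h^{O(1)}$, learners of depth $o(h/\log^2h)$ would improve it for all of $\mathsf{NC}^1$. On the other hand, depth $O(h/\log h)$ suffices when $d\lambda^2>1$ and $k\ge h^2$. Some assumption is to be expected here, since an unconditional superconstant bound would separate $\mathsf P$ from $\mathsf{TC}^0$.

A second construction covers all subpolynomial $k$.

**Theorem 4.5.** Let $k=n^{o(1)}$ and fix $\varepsilon>0$. Suppose that, for all large $h$, formulas of size $n^{O(1)}$ label correctly with probability at least $1/M+\varepsilon$. Then the product of $W$ permutations of $W$ points has formulas of depth $o(\log^2W)$.

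This product problem is complete for logarithmic space [CM87], so the conclusion would improve the classical depth bound $O(\log^2W)$ for that class [Bor77]. Constant-depth threshold circuits of polynomial size have polynomial-size formulas. So, barring that improvement, constant depth fails whenever $k=n^{o(1)}$. Above the Kesten–Stigum bound it succeeds whenever $k=n^{\Omega(1)}$.

## 5 Proof Ideas

Take two nodes from different classes, and swap their words exactly when $f(x)=1$. A leaf below the first node now belongs to class $a_{f(x)}$. However, each letter inherited from these two nodes is a function of the whole formula. When $d\lambda>1$ such letters multiply, and above the Kesten–Stigum bound simple sums would notice their removal.

We use the fact that the learner sees only a *multiset* of unlabeled words. Suppose a word has a letter $\psi(g)$, where $g=\beta(g',g'')$ is a gate. Take a partner word from an unrelated part of the tree, and prepare two slots that hold the letters $\psi(\beta(0,g''))$ and $\psi(\beta(1,g''))$. Put the rest of the original word in slot number $g'$, and the rest of the partner in the other slot.

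No letter of the two new words needs both $g'$ and $g''$. Yet the original word is still in the multiset. The only change is to a few letters of one random partner, and this is statistically invisible.

The price is up to $k$ new letters that depend on $g'$. After $O(\log k)$ further levels they have dispersed among the descendants, and the step can be repeated. A large deviation bound shows that $O(D)$ repetitions reduce every letter to a single variable.

## 6 Discussion

### 6.1 Other models and tasks

The lower bounds extend to the varying representation model of [Mos16]. With shared parameters, all leaves are recoded by one permutation of $[q]$. With random parameters, they are recoded by independent uniform permutations. Either recoding can be included in $\Pi$. With worst-case parameters, both that model and the feature interaction model contain ours, up to a reordering of positions.

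Theorems 4.4 and 4.5 also apply to phylogenetic reconstruction. Given the tree metric, constantly many threshold layers find the label of the nearest labeled leaf.

### 6.2 The remaining gap

For polylogarithmic $k$, our formulas have size $n^{c/\log\log n}$. We therefore do not obtain $\mathsf{NC}^1$-hardness under polynomial-size reductions, and a factor $\log\log n$ separates our upper and lower bounds.

**Problem 6.1.** Can a product of $2^{ch/\log k}$ permutations of $n^c$ points be planted in the same way, for every $\lambda$?

## 7 Deep learners: proofs

*Proof of Theorem 4.1.* Put $\xi_{v,i}=q\,\mathbf 1[R(v)_i=1]-1$. For a node $u$ at height $t$ above the leaves, let
$$Z_{u,i}=(d\lambda)^{-t}\sum_{v\text{ leaf below }u}\xi_{v,i}.$$
The difference $Z_{u,i}-\xi_{u,i}$ is a sum of martingale differences $(d\lambda)^{-j}(\xi_{v,i}-\lambda\xi_{\mathrm{parent}(v),i})$, one for each node $v$ lying $j\ge1$ levels below $u$. Since $\sum_jd^j(d\lambda)^{-2j}<\infty$, Azuma's inequality shows that $Z_{u,i}$ is sub-Gaussian, uniformly in $t$.

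For $u,u'$ of equal height, set
$$G(u,u')=\frac1{(q-1)k}\sum_{i=1}^kZ_{u,i}Z_{u',i}.$$
Its mean is $\lambda^{2j}$ if the last common ancestor is $j\ge1$ levels up, and lies in $[1,C]$ if $u=u'$. By Bernstein's inequality, $G$ deviates from its mean by more than $\eta\le1$ with probability at most $2e^{-ck\eta^2}$.

Take $\eta=\lambda^{2r}(1-\lambda^2)/4$, with $r$ as large as possible subject to $k\eta^2\ge C'h$, for a large constant $C'$. Then $r\ge1$ and $r=\Theta(\log(k/h))$. With probability at least $1-1/n$, all deviations are at most $\eta$. On this event, for each $1\le j\le r$, the number
$$G(u,u')-\lambda^{2j}(1+\lambda^2)/2\tag{1}$$
is at least $\eta$ if $u,u'$ have the same ancestor $j$ levels up, and at most $-\eta$ otherwise.

Let $E_t(v,v')$ indicate that leaves $v,v'$ have the same ancestor at height $t$. Then $E_0$ is the identity matrix. If $u$ is the ancestor of $v$ at height $t$, then
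$$Z_{u,i}=(d\lambda)^{-t}\sum_{v'}E_t(v,v')\,\xi_{v',i}.$$
So (1) is a polynomial of degree four in $E_t$ and the input bits. One layer of AND gates and one layer of thresholds compute $E_{t+j}$ from $E_t$. After at most $\lceil h/r\rceil$ steps we reach $E_{h-h_0}$, which says which labeled leaves share the query's class. This proves part 1.

For part 2, use only $h^2$ positions, so that $r=\Theta(\log h)$. Divide (1) by a constant so that it lies in $[-\frac12,\frac12]$. Its absolute value is at least $h^{-O(1)}$. Then $O(\log h)$ iterations of $z\mapsto(3z-z^3)/2$ bring it within $2^{-h^2}$ of its sign. Errors of this size in $E_t$ change (1) by $O(n^22^{-h^2})=o(\eta)$, so they do not accumulate. The total depth is $O((h/r)\log h)=O(h)$. ∎

## 8 Shallow learners: proofs

### 8.1 Views

Fix the instance. Consider words on the nodes of a level $\ell\ge h_1$, with one unlabeled node *marked*. The *view* of this configuration consists of

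- the words at the labeled nodes, with their positions;
- the word at the marked node;
- the multiset of all other words.

Broadcast one level down, and pass the mark to the first child. The law of the new view depends only on the old view. Denote this Markov kernel by $\mathcal K_\ell$. A view at level $h$ gives an input: the marked word is the query, and the multiset is listed in uniformly random order.

**Lemma 8.1.** Let the words at level $\ell$ come from the true process, and mark an independent uniform unlabeled node of class $a$. Applying $\mathcal K_\ell,\dots,\mathcal K_{h-1}$ gives an input with law $P_a$, conditioned on the instance.

*Proof.* This holds by definition if the query is a uniform leaf below the marked node. An automorphism of that node's subtree takes any such leaf to the leftmost one, and it preserves the law of the words. ∎

We carry out both constructions for a fixed instance, and then average over instances.

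### 8.2 The exchange

A *symbolic letter* is either a constant in $[q]$ or an expression $\psi(g)$, where $g$ is a gate of $f$ and $\psi:\{0,1\}\to[q]$. In the second case it is *open*, and its depth is that of $g$. A symbolic word $z$ is *active* if it has an open letter of positive depth. Its value at an assignment $x$ is written $z(x)$.

Symbolic words are broadcast by copying the expression or drawing a uniform constant. At any fixed $x$, this is ordinary broadcasting.

Let $z$ be active, and let $y$ be a constant word, called the *partner*. Let $I$ be the set of open positions of $z$. Let $i\in I$ be the first position of maximal depth, and write $z_i=\psi(g)$ with $g=\beta(g',g'')$. The *exchange* replaces $z$ and $y$ by words $z^0$ and $z^1$, where for $j\in\{0,1\}$
$$
z^j_p=\begin{cases}
\psi(\beta(j,g''))&\text{if }p=i,\\
z_p&\text{if }p\in I\setminus\{i\},\\
(z_p\text{ when }g'=j,\ \ y_p\text{ when }g'\ne j)&\text{if }p\notin I.
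\end{cases}
$$
The first line is an open letter on $g''$. The third is an open letter on $g'$, because $z_p$ and $y_p$ are constants.

**Lemma 8.2.**

1. Suppose the maximal depth in $z$ is $\delta$, attained by $\nu$ letters. Then each $z^j$ has no letter of depth above $\delta$, and has $\nu-1$ letters of depth $\delta$.
2. For every $x$, the multiset $\{z^0(x),z^1(x)\}$ equals $\{z(x),y'\}$. Here $y'$ is $y$ overwritten on $I$ by a string that depends only on $z$ and $x$.

*Proof.* Part 1 holds because $g'$ and $g''$ have smaller depth than $g$. For part 2, let $j=g'(x)$. Then $z^j(x)=z(x)$. The word $z^{1-j}(x)$ agrees with $y$ outside $I$, and its letters in $I$ do not involve $y$. ∎

A standard second moment bound shows that the overwriting cannot be seen.

**Lemma 8.3.** Let $Y_1,\dots,Y_B$ be random words whose letters are all independent, each taking every value with probability at least $1/\kappa$. Fix $I\subseteq[k]$ and $\alpha\in[q]^I$. Overwriting a uniformly chosen $Y_j$ on $I$ by $\alpha$ changes the joint law by at most $\frac12\sqrt{\kappa^{|I|}/B}$ in total variation.

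*Proof.* By independence, overwriting $Y_j$ has the same effect as conditioning on $(Y_j)_I=\alpha$. The new law therefore has density
$$\frac1B\sum_{j=1}^B\frac{\mathbf 1[(Y_j)_I=\alpha]}{\Pr[(Y_j)_I=\alpha]}$$
with respect to the old one. This density has mean $1$ and variance at most $\kappa^{|I|}/B$. Apply the Cauchy–Schwarz inequality. ∎

### 8.3 Planting a formula

We now prove Theorem 4.2.

**Parameters.** Put $\kappa=q/(1-\lambda)$, and fix an integer $K$ with $\lambda^{K/2}\le d^{-5}$. Let $r$ be the least integer with
$$k\lambda^{r/2}\le\tfrac12\qquad\text{and}\qquad d^r\ge\max(4,\kappa^K).$$
Then $r=O(\log k)$. Set
$$\tau=\Big\lfloor\frac{h-h_1}{15r}\Big\rfloor,\qquad H=r\tau,\qquad Q=d^H.$$
If the constant $c$ in the theorem is small enough, then $\tau\ge2KD$. It follows that
$$H\ge\frac{h-h_1}{30},\qquad Q\ge4^\tau,\qquad Q\ge\kappa^{K\tau},\qquad k\lambda^H\le\lambda^{H/2}.\tag{2}$$
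We use the levels
$$\ell_*=h_1+4H,\qquad\ell_0=h_1+12H,\qquad\ell_t=\ell_0+H+rt\quad(1\le t\le\tau).$$
Note that $\ell_\tau\le h-H$.

**The construction.**

1. Run the true process to level $\ell_0$. Choose independent uniform unlabeled nodes $u_0,u_1$ at that level, in classes $a_0,a_1$. Mark $u_0$. Replace their words by symbolic words on the output gate of $f$, with values $R(u_{f(x)})$ at $u_0$ and $R(u_{1-f(x)})$ at $u_1$.
2. A *reservoir* is a subtree that is rooted at an unlabeled node of level $\ell_*$ and contains neither $u_0$ nor $u_1$. There are at least $2(Q^4-1)\ge Q^3$ reservoirs.
3. Broadcast symbolically, passing the mark to the first child. On reaching level $\ell_t$, for $1\le t\le\tau$, perform *round $t$* as follows. Assign a different unused reservoir, in a fixed order, to every active unmarked node that has at most $K\tau$ open letters. Each such node picks a uniform level-$\ell_t$ node of its reservoir as its partner, and the two perform the exchange.
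4. At level $h$, take the marked leaf as the query, and list the other unlabeled leaves in uniformly random order.

None of these steps looks at $x$. Unused reservoirs contain only constant words, so the exchanges are well defined.

To track open letters we use *addresses*. An address of length $t$ determines nodes $v_1,\dots,v_t$ at levels $\ell_1,\dots,\ell_t$. It first names a descendant $v_1$ of $u_0$ or $u_1$. For each $j\ge2$ it then gives a bit and a path in $[d]^r$. The node $v_j$ is reached by following the path from $v_{j-1}$ or from its partner, according to the bit. If $v_{j-1}$ picked no partner, the bit is ignored.

Consider a node at level $\ell_t$ just before round $t$. If it has an open letter, tracing that letter backwards shows that the node ends some address. If the node is active, the address can be chosen so that every $v_j$ was active just before round $j$.

There are $Q(2d^r)^t$ addresses of length $t$, and
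$$\sum_{t=1}^\tau Q(2d^r)^t\le2^{\tau+1}Q^2\le Q^3.\tag{3}$$
In particular, the reservoirs never run out.

**Lemma 8.4.** For every $x$, the output evaluated at $x$ has law within $1/(2Q)$ of $P_{a_{f(x)}}$.

*Proof.* Evaluate all words at $x$. After step 1, the view is exactly that of the true process with $u_{f(x)}$ marked. Each later broadcasting step applies $\mathcal K_\ell$. Markov kernels do not increase total variation. By Lemma 8.1, it therefore suffices to add up the changes that the rounds make to the law of the view.

Consider round $t$. Condition on $u_0,u_1$, on everything above level $\ell_t$, and on the symbolic words arriving at level $\ell_t$ outside the unused reservoirs. This determines which nodes exchange, their symbolic words, and their reservoirs. The letters at level $\ell_t$ in the unused reservoirs are conditionally independent, and each takes every value with probability at least $1/\kappa$.

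No exchange involves a labeled node or the marked node. By Lemma 8.2, each exchange therefore has the same effect on the view as overwriting one uniform word of its reservoir. The overwritten positions number at most $K\tau$. Both the positions and the new letters are fixed by $x$ and the conditioning.

Each reservoir has at least $Q^9$ nodes at level $\ell_t$. By Lemma 8.3 and (2), each exchange costs at most $\frac12\sqrt{Q/Q^9}=\frac12Q^{-4}$. The reservoirs are conditionally independent, so these costs add. Summing over the rounds with (3) gives $1/(2Q)$. ∎

**Lemma 8.5.** Property (a) of Theorem 4.2 holds for the output with probability at least $1-Q^{-1}-\lambda^{H/2}-n^{-1}$.

*Proof.* Fix an address of length $\tau$. Let $N_j$ be the number of positions copied along all $r$ edges directly above $v_j$. Just before round $j$, the node $v_j$ has at most $N_j$ open letters.

The node $v_j$ is determined before the coins on these $r$ edges are tossed. Hence the $N_j$ are independent $\mathrm{Bin}(k,\lambda^r)$ variables, and
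$$\mathbb E\,\lambda^{-rN_j/2}\le(1+\lambda^{r/2})^k<2.$$
Markov's inequality gives
$$\Pr[N_1+\dots+N_\tau\ge K\tau]\le2^\tau\lambda^{KH/2}\le2^\tau Q^{-5}\le Q^{-4}.$$
By (3), with probability at least $1-1/Q$,
$$N_1+\dots+N_\tau<K\tau\quad\text{for every address of length }\tau.\tag{4}$$

The marked node at level $\ell_1$ has an open letter with probability at most $k\lambda^H\le\lambda^{H/2}$. Assume that it has none, and that (4) holds. Then the marked word remains constant from level $\ell_1$ on. No node enters a round with more than $K\tau$ open letters. So every active node exchanges, in every round.

We claim that no node is active just before round $\tau$. Otherwise there is an address whose nodes $v_1,\dots,v_\tau$ are all active just before their rounds. Let $\delta_j\in\{1,\dots,D\}$ be the maximal depth in the word at $v_j$ at that time, and let $\nu_j\ge1$ be the number of letters of that depth.

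Broadcasting creates no new open letters. So by Lemma 8.2 we have $\delta_{j+1}\le\delta_j$, and equality forces $\nu_{j+1}<\nu_j$. The rounds thus split into at most $D$ intervals on which $\delta_j$ is constant. On an interval of length $m$ the $\nu_j$ are distinct positive integers, and their sum is at least $m^2/2$. By the Cauchy–Schwarz inequality,
$$\sum_jN_j\ge\sum_j\nu_j\ge\frac{\tau^2}{2D}\ge K\tau.$$
This contradicts (4) and proves the claim. Hence every open letter at a leaf is a function of one variable.

A leaf has $m$ or more open letters only if $m$ positions were copied along all of its last $H$ edges. This has probability at most $(k\lambda^H)^m\le\lambda^{Hm/2}$. By (2), that is at most $n^{-2}$ for a suitable constant $m$. Take a union bound over the leaves. Finally, the labeled words are always constant. ∎

Let $\Pi$ be the output of the construction when (a) holds, and a fixed constant input otherwise. By the two lemmas and (2), the error in (b) is at most
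$$\frac3{2Q}+\lambda^{H/2}+\frac1n\le n^{-c}.$$
This proves Theorem 4.2. ∎

### 8.4 Scores and threshold circuits

Let $c_0,C_0$ be the constants of Theorem 4.2, and put $D=\lfloor c_0h/\log k\rfloor$. Theorems 4.3 and 4.4 are trivial when $D=0$, so assume $D\ge1$.

*Proof of Theorem 4.3.* We use the following theorem of Aspnes, Beigel, Furst and Rudich [ABFR94]. If $F$ is a nowhere vanishing real polynomial of degree at most $m<N$ on $\{0,1\}^N$, then $\mathbf 1[F>0]$ differs from parity on at least
$$\sum_{j\le(N-m-1)/2}\binom Nj$$
points. So it agrees with parity on at most a fraction $\frac12+O((m+1)/\sqrt N)$ of the cube. This last bound holds trivially for $m\ge N$.

Name the two labels so that $P_{a_1}(p>0)-P_{a_0}(p>0)=\gamma\ge0$. Let $f$ be the parity of $N=2^D$ variables. By Theorem 4.2(b), for some realization of $\Pi$, the function $\mathbf 1[p(\Pi(x))>0]$ agrees with $f$ on at least a fraction $\frac12+\frac\gamma2-n^{-c_0}$ of the cube.

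By (a), $p\circ\Pi$ is a sum of functions of at most $C_0s$ variables, so it has degree at most $C_0s$. Subtracting a small positive constant makes it nowhere vanishing, without changing the set where it is positive. Therefore
$$\gamma\le C(s+1)2^{-D/2}+2n^{-c_0}.$$
Since $k\ge2$, the last term can be absorbed by adjusting the constants. ∎

*Proof of Theorem 4.4.* Take $c=c_0/2$ and $\varepsilon=n^{-c}$. Let $A_a$ be the event that the circuit outputs the indicator vector of $a$. One more gate tests this event. Fix a label $a_0$. The events $A_a$ are disjoint, so
$$\sum_a\big(P_a(A_a)-P_{a_0}(A_a)\big)\ge M\varepsilon.$$
Hence some $a_1\ne a_0$ satisfies
$$P_{a_1}(A_{a_1})-P_{a_0}(A_{a_1})\ge\varepsilon.\tag{5}$$

Let $f$ have depth between $1$ and $D$. By Theorem 4.2(a), each bit of $\Pi(x)$ is a constant or a literal. Testing whether $\Pi(x)\in A_{a_1}$ is therefore a threshold circuit in $x$ of depth $\Delta+1$. By (b) and (5), there is a number $\theta$ such that this random circuit accepts with probability at least $\theta+\varepsilon/4$ when $f(x)=1$, and at most $\theta-\varepsilon/4$ when $f(x)=0$.

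Take $O(2^D/\varepsilon^2)$ independent copies, and compare their average with $\theta$. The formula has at most $2^D$ variables. By Hoeffding's inequality and a union bound, some choice of the copies is correct on every assignment. This computes $f$ in depth $\Delta+2$ and size $n^{O(1)}$.

A formula of depth $h$ splits into $\lceil h/D\rceil=O(\log k)$ layers of subformulas of depth at most $D$. There are at most $2^h$ such subformulas. Replace each by its circuit. ∎

### 8.5 Planting a product of permutations

*Proof of Theorem 4.5.* By padding, we may assume that $W$ is a power of two. Let $h$ be least with $n\ge W^2$. Choose $a_0,a_1$ satisfying (5), now with the fixed $\varepsilon$ of the theorem.

Let $r$ be the least even integer with $k\lambda^{r/2}\le1/h$ and $d^{r/2}\ge h^2$. Then $r=o(h)$, so $L=\lfloor h/(4r)\rfloor$ tends to infinity. Put
$$\ell_t=h_1+\lceil h/2\rceil+r(t-1)\qquad(1\le t\le L).$$
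We plant permutations $\pi_1,\dots,\pi_L$ of $\{0,\dots,W-1\}$.

**Selected nodes.** Toss all the broadcasting coins in advance. Choose distinct unlabeled nodes $u_{1,0},\dots,u_{1,W-1}$ at level $\ell_1$, uniformly subject to $u_{1,j}$ having class $a_{j\bmod2}$.

For $t<L$, call a level-$\ell_{t+1}$ descendant of $u_{t,j}$ *clean* if no position is copied along all $r$ edges from $u_{t,j}$ to it. To choose $u_{t+1,j}$, draw a uniform path in $[d]^r$ and follow it from $u_{t,j}$. If its endpoint is not clean and a clean descendant exists, take the first clean descendant instead.

A drawn endpoint fails to be clean with probability at most $k\lambda^r\le h^{-2}$. To bound the chance that no descendant is clean, fix one downward path of length $r/2$ from each of the $d^{r/2}$ nodes halfway down. These paths are disjoint. Each copies some position along its whole length with probability at most $1/h$. So no descendant is clean with probability at most $2^{-h^2}$.

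**The construction.** Broadcast from the root. On reaching level $\ell_t$, simultaneously give each $u_{t,j}$ the word that arrived at $u_{t,\pi_t(j)}$. After doing this at level $\ell_L$, mark $u_{L,0}$ and continue as in Section 8.1.

With probability at least $1-WL2^{-h^2}$, all selected nodes below level $\ell_1$ are clean. This event does not depend on the permutations. If it fails, we output a fixed input. If it holds, the words arriving at the selected nodes do not depend on the permutations. Each leaf word then depends only on the single value $\pi_t(j)$, where $u_{t,j}$ is the leaf's lowest selected ancestor. It is constant if there is no such ancestor.

**Its law.** Enlarge the view so that it records the ordered list of the $W$ selected words, in place of one marked word. Passing from level $\ell_t$ to level $\ell_{t+1}$ is a Markov kernel on these views. This kernel commutes with reordering the list, because the same rule is applied independently below each selected node.

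Compare with the run in which all the permutations are identities. By induction on $t$, our view after the reordering at level $\ell_t$ has the law of that run's view, with entry $j$ replaced by entry $\pi_1\circ\dots\circ\pi_t(j)$. So marking $u_{L,0}$ amounts to marking $u_{L,i}$ in the identity run, where
$$i=\pi_1\circ\dots\circ\pi_L(0).$$

In the identity run, the words follow the true process. With probability at least $1-L/h^2$, the node $u_{L,i}$ is the one reached from $u_{1,i}$ by accepting every drawn path. That node is uniform among the unlabeled level-$\ell_L$ nodes of class $a_{i\bmod2}$, and it is independent of the words. By Lemma 8.1, the output has law within $o(1)$ of $P_{a_{i\bmod2}}$, uniformly in the permutations.

**The formulas.** Each input bit is a function of at most $\log_2W$ bits, so it has a formula of depth $O(\log W)$. The learner, after balancing, also has depth $O(\log W)$, as does a threshold of polynomially many bits. Amplify and fix the randomness as in the proof of Theorem 4.4. This computes the last bit of $\pi_1\circ\dots\circ\pi_L(0)$ in depth $O(\log W)$, for all permutations.

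Composing $\pi_1$ and $\pi_L$ with fixed permutations gives any bit of the image of any point. So a product of $L$ permutations has depth $O(\log W)$. Multiplying $W$ permutations along an $L$-ary tree then takes depth
$$O\!\left(\log W\Big\lceil\frac{\log W}{\log L}\Big\rceil\right)=o(\log^2W).\qquad∎$$
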